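# Unions of Weighted Chi-Square Tests Are Minimax up to the Square Root of a Logarithm for All Bounded Alternatives

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G10; secondary 62C20, 60E15.

*Key words and phrases:* minimax hypothesis testing, adaptive hypothesis testing, unions of tests, convex order, matrix Khintchine inequality.

**Abstract**

Let $x=v+\xi$ be observed, where $\xi$ is a standard Gaussian sequence. The hypothesis $v=0$ is tested against an arbitrary subset $V$ of the ball of radius $R\ge3$ in $l_2$. No symmetry, convexity or smoothness of $V$ is assumed.

Adaptive tests for ellipsoids and Besov bodies are unions of simple tests: the levels are summed, and each point of the alternative is detected by one member of the union. We show that this method applies to every bounded alternative. If some test distinguishes $V$ from zero, then a union of weighted chi-square tests distinguishes $C\sqrt{\log R}\,V$ in this way, with an absolute constant $C$. The power $1/2$ is sharp, since some sets require a factor of order $\sqrt{\log R/\log\log R}$. The same two bounds hold for the worst-case price of adaptation to an unknown noise distribution with independent, standardized, uniformly subgaussian coordinates.

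The proof rests on a lower bound for priors which need not be of product type.

## 1 Introduction

### 1.1 Minimax setting

The observation is $x=v+\xi$, where $v\in l_2$ and the $\xi_i$ are independent standard Gaussian variables. We test $H_0:v=0$ against $H_1:v\in V$. For a test $\psi$ put
$$\alpha(\psi)=E_0\psi,\qquad \beta(\psi,V)=\sup_{v\in V}E_v(1-\psi),\qquad \gamma(V)=\inf_\psi\big(\alpha(\psi)+\beta(\psi,V)\big).$$
Replacing $V$ by $\lambda V$ amounts to dividing the noise level by $\lambda$, or to multiplying the sample size by $\lambda^2$.

If $v,v'$ are independent vectors drawn from a prior on $V$, the second moment of the likelihood ratio gives
$$\gamma(V)\ge 1-\tfrac12\big(Ee^{\langle v,v'\rangle}-1\big)^{1/2};\tag{1.1}$$
see [14].

### 1.2 Alternatives of special and of general type

For ellipsoids and Besov bodies with a neighbourhood of zero removed, Ingster and Suslina [13, 14] evaluate (1.1) on product priors. They obtain classical, trivial, degenerate and Gaussian types of asymptotics, and different tests serve different types.

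Rates are also known for $l_p$-bodies [2], locally in ellipses [23], and for quadratically convex orthosymmetric sets [16]. Abdalla, Paouris and Vershynin [1] study general sets of directions; their count test is analysed under a regularity condition on the set. Jia and Polyanskiy [15] point out that testing, unlike estimation, lacks a general geometric characterization. They compare the two problems on orthosymmetric convex sets.

### 1.3 Adaptive setting and unions of tests

In the adaptive setting the alternative is a union $V_\varepsilon(\Gamma)=\bigcup_{\tau\in\Gamma}V_\varepsilon(\tau)$. The parameter $\tau$ describes the unknown smoothness and the unknown norms. Spokoiny [19] and Ingster [12] treat finite-dimensional families of this type by tests $\psi=\max_j\psi_j$. The errors are estimated by
$$\alpha(\psi)\le\sum_j\alpha(\psi_j),\qquad \beta(\psi,\{v\})\le\min_j\beta(\psi_j,\{v\});\tag{1.2}$$
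see [12, sec. 4.1], and [3] for regression. In [12] these simple inequalities give even the sharp asymptotics.

We ask how far (1.2) reaches when the norms are arbitrary and the $\psi_j$ are weighted chi-square tests. Forms of rank one give the threshold tests of the degenerate type. Forms of large rank give tests of the Gaussian type. A general alternative might conceivably require statistics of a quite different kind, such as polynomials of high degree. We prove that no test improves on these unions by more than the square root of a logarithm.

The statement is analogous to the Kahn–Kalai theorem [8, 17], where a threshold is determined up to a logarithm by an explicit cover. That theorem is not used here.

## 2 Main results

We write $|\cdot|$ for the norm of a vector. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm (also used for tensors), and $\langle A,B\rangle=\operatorname{tr}A^TB$. The letters $c,C$ denote positive absolute constants.

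A finite collection $(Q_j,t_j)$ of symmetric finite rank operators and numbers is called *admissible* if
$$0\preceq Q_j\preceq I,\qquad t_j\ge\max(1,\|Q_j\|_2^2),\qquad \sum_je^{-t_j}\le1.\tag{2.1}$$
A set $V$ is called *covered* if there is an admissible collection such that each $v\in V$ satisfies
$$\langle Q_jv,v\rangle\ge t_j\quad\text{for some }j.\tag{2.2}$$
This is a purely geometric property. If $V_1$ and $V_2$ are covered, then so is $\sqrt2(V_1\cup V_2)$: join the collections and add 1 to every $t_j$.

Let $\mathcal P$ be the class of noise distributions with independent coordinates such that $E\xi_i=0$, $E\xi_i^2=1$ and $E\exp(\xi_i^2/9)\le2$. It contains the Gaussian distribution. Define $\gamma^*(V)$ in the same way as $\gamma(V)$, with each of the two errors maximized over $\mathcal P$.

**Theorem 1**

*1. Let $V$ be covered and $\alpha\in(0,1)$. Put $\psi=\max_j\psi_j$, where*
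$$\psi_j=\mathbf 1\{\langle Q_jx,x\rangle-\operatorname{tr}Q_j>C_0(t_j+\log(2/\alpha))\}$$
*and $C_0$ is a suitable absolute constant. Then for every noise in $\mathcal P$ and all $\lambda^2\ge C\log(2/\alpha)$,*
$$\sum_j\alpha(\psi_j)\le\alpha,\qquad \sup_{v\in\lambda V}\min_j\beta(\psi_j,\{v\})\le C/\lambda^2 .$$

*2. Let $R\ge3$. Let $V\subset l_2$ lie in the ball $\{|v|\le R\}$, or in a subspace of dimension at most $R$. If $\gamma(V)\le1/2$, then $C\sqrt{\log R}\,V$ is covered.*

The main step is the following lower bound.

**Theorem 2** *Let $v,v'$ be independent with a common finitely supported distribution in the ball $\{|v|\le R\}$, $R\ge3$. Assume that*
$$E\exp\langle Qv,v\rangle\le\exp(1+\|Q\|_2^2)\quad\text{for all finite rank }Q,\ 0\preceq Q\preceq I.\tag{2.3}$$
*Then*
$$E\exp\big(c\,|\langle v,v'\rangle|/\log R\big)\le2.$$

The power of the logarithm cannot be lowered.

**Theorem 3** *There are sets $V_n\subset\mathbb R^n$, lying in the ball of radius $n$, such that $\gamma(V_n)\to0$ and the following holds for large $n$. If $0<\lambda\le c\sqrt{\log n/\log\log n}$, then $\lambda V_n$ is not covered and $\gamma^*(\lambda V_n)\ge3/4$.*

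The two parts of Theorem 1 give the next statement at once.

**Corollary 2.1** *Let $V_\varepsilon(\tau)$, $\tau\in\Gamma$, be any family of subsets of the ball of radius $\varepsilon^{-A}\ge3$. If $\gamma(V_\varepsilon(\Gamma))\le1/2$ and $\lambda_\varepsilon^2/(A\log\varepsilon^{-1})\to\infty$, then $\gamma^*(\lambda_\varepsilon V_\varepsilon(\Gamma))\to0$. This is attained by unions of weighted chi-square tests.*

Thus, for bounded classes of signals, the power of $\varepsilon$ in a minimax or adaptive rate is determined by (2.1), (2.2). It is the same for Gaussian noise and for unknown noise from $\mathcal P$.

Now let $N$ be any norm on $\mathbb R^n$, $n\ge3$, and let $\rho^*=\inf\{\rho:\gamma(\{N\ge\rho\})\le1/2\}$ be its critical radius. Let $\rho_\chi$ be the infimum of those $\rho$ for which some admissible collection satisfies
$$N(v)^2\le\rho^2\max_j\langle Q_jv,v\rangle/t_j\quad\text{for all }v.$$
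By homogeneity, this says that $\{N\ge\rho\}$ is covered. Hence:

**Corollary 2.2** *For every norm on $\mathbb R^n$, $n\ge 3$, one has $c\rho_\chi/\sqrt{\log n}\le\rho^*\le C\rho_\chi$.*

**Remark 2.1.** A factor $\sqrt{\log\log R}$ remains between Theorems 1 and 3, and we do not close this gap. Theorem 1 does not resolve the $\log\log$-factors which [12, 19] find for particular families.

**Remark 2.2.** The collection depends on $V$ and may be exponentially large. We make no claim about computing it.

In sec. 3 we prove Theorem 2. In sec. 4 we pass from priors to collections of tests and prove Theorem 1. Theorem 3 is proved in sec. 5.

## 3 Lower bounds

### 3.1 Idea of the proof and known facts

A prior satisfying (2.3) can be hidden exactly in a Gaussian vector, provided that the noise is contracted by the gradient of a convex function. The Hessian of this function is a positive subgaussian matrix. We reduce the scalar product of two signals to the scalar product of two such Hessians.

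For independent positive matrices this product is estimated in sec. 3.3. Our two Hessians are evaluated at a common noise, and sec. 3.2 serves to remove this dependence.

In sec. 3.2–3.4 we work in $\mathbb R^n$, $n\ge3$, and put $\ell=\log n$. In sec. 3, 4.1 and 4.2 the letters $\xi,\xi',\xi''$ denote independent standard Gaussian vectors. For a random matrix put $[X]_p=(E\|X\|^p)^{1/p}$. For a family of matrices $M=(M_k)$ put $M(x)=\sum_kx_kM_k$ and
$$\mathsf r(M)=\Big\|\sum M_kM_k^T\Big\|^{1/2},\quad \mathsf c(M)=\Big\|\sum M_k^TM_k\Big\|^{1/2},\quad \mathsf h(M)=\sup_{|x|=1}\|M(x)\|_2^2 .$$
A random element $Z$ of a Euclidean space is called *subgaussian* if $Ee^{\langle u,Z\rangle}\le e^{5(1+|u|^2)}$ for all $u$. Symmetric matrices carry the norm $\|\cdot\|_2$.

We use the following facts.

**F1** (Gibbs principle). For bounded $F$ one has $\log E_\mu e^F=\max_\nu\{E_\nu F-D(\nu\|\mu)\}$, where $D$ is the Kullback divergence. The maximum is attained at $d\nu\propto e^Fd\mu$.

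**F2** (matrix Khintchine inequality; see [22, Theorem 4.1.1]). For $d_1\times d_2$ matrices and $p\ge\max(2,\log(d_1+d_2))$,
$$[M(\xi)]_p\le C\sqrt p\,(\mathsf r(M)+\mathsf c(M)).$$

**F3** (van Handel's form [10, Theorem 1.1] of Talagrand's comparison theorem). If $Z$ is subgaussian, then $Eg(c(Z-EZ))\le Eg(\xi)$ for every convex $g$. Since also $|EZ|\le C$, F2 remains true with $Z$ in place of $\xi$.

**F4** (Hua, Song and Tudose [11, Proposition 3.3]). Let $w$ be centered and finitely supported, with $Eg(2w)\le Eg(\xi)$ for all convex $g$. Then $w$ can be coupled with a standard Gaussian vector $G$ so that $E(G|w)=w$ and each conditional law of $G$ has a log-concave density with respect to the standard Gaussian measure.

**F5** (Caffarelli [6]). A probability measure with such a density is the image of the standard Gaussian measure under a 1-Lipschitz gradient of a convex function.

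### 3.2 Hessians of convex functions

We first estimate the matrix $\Delta_M=M(\xi)M(\xi)^T-\sum M_kM_k^T$. The method of iterating F2 goes back to Haagerup and Pisier [9]. It is essential below that the first term of the bound contains only $\sqrt p$.

**Lemma 3.1** *Let $N_1,\dots,N_n$ have at most $n$ rows and columns, and let $p=4\ell$. Put $\Gamma=\sum N_k^TN_k$. Assume that $\|\sum N_k\Gamma N_k^T\|\le u^2$, $\|\Gamma\|\le g$ and $\mathsf h(N)\le g$. Then*
$$[\Delta_N]_p\le C(\sqrt p\,u+p\sqrt{ug}+pg).$$

**Proof.** Let $M_1,\dots,M_n$ have at most $n$ rows and $n^2$ columns. Write $\mathsf r,\mathsf c,\mathsf h$ for the parameters of $M$, and $\Gamma_M=\sum M_k^TM_k$. Define two new families by
$$M'_l=(M_1M_l^T,\dots,M_nM_l^T),\qquad M''_l=M_l\Gamma_M^{1/2}.$$

With $\xi_\pm=(\xi\pm\xi')/\sqrt2$ one has
$$M(\xi)M(\xi)^T-M(\xi')M(\xi')^T=M(\xi_+)M(\xi_-)^T+M(\xi_-)M(\xi_+)^T.$$
Jensen's inequality therefore gives $[\Delta_M]_p\le2[M(\xi')M(\xi)^T]_p$. Applying F2 in $\xi'$, we get
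$$[\Delta_M]_p\le C\sqrt p\,\big([M'(\xi)]_p+[M''(\xi)]_p\big).\tag{3.1}$$

The new families satisfy
$$\begin{gathered}\mathsf r(M')^2=\mathsf r(M'')^2=\Big\|\sum M_k\Gamma_MM_k^T\Big\|\le\mathsf r^2\mathsf c^2,\\ \mathsf h(M')=\mathsf h(M'')\le\mathsf c^2\mathsf h,\qquad \mathsf c(M'')=\mathsf c^2,\qquad \mathsf c(M')\le\mathsf h .\end{gathered}\tag{3.2}$$
Only the last relation needs an argument. Write $M_{ijk}=(M_k)_{ij}$. For arrays $y,z$ of unit norm,
$$\sum_{k,l}\langle y_l,M_kM_l^Tz_k\rangle=\sum_{i,i',j}\Big(\sum_kM_{i'jk}z_{ki}\Big)\Big(\sum_lM_{ijl}y_{li'}\Big).$$
Each factor on the right has sum of squares at most $\mathsf h$, which proves the relation.

By (3.1), (3.2) and F2, $[\Delta_M]_p\le Cp(\mathsf{rc}+\mathsf c^2+\mathsf h)$. Hence
$$[M(\xi)]_p^2\le\mathsf r^2+Cp(\mathsf{rc}+\mathsf c^2+\mathsf h).\tag{3.3}$$
By (3.2), both $N'$ and $N''$ have $\mathsf r\le u$, $\mathsf c\le g$ and $\mathsf h\le g^2$. Apply (3.3) to them and insert the result in (3.1) with $M=N$. The lemma is proved.

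Let $\mathcal F$ be the class of convex functions on $\mathbb R^n$ with 1-Lipschitz gradient. For $f\in\mathcal F$ put $H=\nabla^2f(\xi)$, so that $0\preceq H\preceq I$. The tensors
$$T_{ijk}=EH_{ij}\xi_k,\qquad U_{ijkl}=EH_{ij}(\xi_k\xi_l-\delta_{kl})$$
are Hermite coefficients of $f$, by integration by parts. Thus they are symmetric in all indices. Bessel's inequality gives
$$\|T(e,\cdot,\cdot)\|_2^2\le E|He|^2\le|e|^2.\tag{3.4}$$

The next two lemmas are analogues, for convex functions, of the noise sensitivity estimates of Benjamini, Kalai and Schramm [5]. The idea that second Hermite coefficients play the role of influences is due to De, Nadimpalli and Servedio [7].

**Lemma 3.2** *For $f\in\mathcal F$ one has $\|T\|_2^2\le C\ell\,(1+\|EH\|_2^2)$.*

**Proof.** Put $\Theta^2=1+\|EH\|_2^2$, $L=\|T\|_2^2/\Theta^2$ and $p=4\ell$. We may assume $L\ge p$.

*Step 1: blocks.* Define
$$B_{ii'}=\sum_{j,k}T_{ijk}T_{i'jk},\qquad S=\big((EH)^2+I/n+B/L\big)^{1/2}.$$
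By (3.4) and the operator monotonicity of the square root,
$$EH\preceq S,\qquad B\preceq LS^2,\qquad \|S\|_2^2=2\Theta^2,\qquad n^{-1/2}I\preceq S\preceq2I.\tag{3.5}$$
Choose coordinates in which $S=\operatorname{diag}(s_i)$. For $a\ge0$ put
$$\sigma_a=2^{1-a},\qquad I_a=\{i:\sigma_a/2<s_i\le\sigma_a\},\qquad \theta_a^2=\sigma_a^2\,\#I_a.$$
There are at most $Cp$ nonempty blocks $I_a$, and $\sum\theta_a^2\le8\Theta^2$.

Let $\tau_{ab}^2$ be the sum of $T_{ijk}^2$ over $i\in I_a$, $j\in I_b$ and $k\in\bigcup_{b'\ge b}I_{b'}$. By symmetry,
$$L\Theta^2\le6\sum_{a\le b}\tau_{ab}^2.\tag{3.6}$$

*Step 2: the basic inequality.* Fix a nonempty block $I_a$ and a set $J$ of integers with $b_0=\min J\ge a$. Let $K$ keep the entries of $T$ counted in $\tau_{ab}$, $b\in J$, and vanish elsewhere. Put $\tau=\|K\|_2$, $(K_k)_{ij}=K_{ijk}$ and $\Gamma_K=\sum K_k^TK_k$.

Let $\Lambda$ be a symmetric matrix on the coordinates $\bigcup_{b\in J}I_b$, with $\Lambda\succeq S$ on these coordinates. Put $N_k=K_k\Lambda^{-1/2}$ and $Y_{jk}=\sum_iN_{ijk}\xi_i$. Since $H\succeq0$, the Cauchy–Schwarz inequality gives
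$$\tau^4=\big(E\langle H,\Lambda^{1/2}Y\rangle\big)^2\le\langle S,\Lambda\rangle\;E\langle H,Y^TY\rangle .$$
The symmetry $U_{kk'ii'}=U_{ii'kk'}$ gives the identity
$$E\langle H,Y^TY\rangle=\langle EH,EY^TY\rangle+E\langle H,\Delta_N\rangle .$$

The first term on the right is at most $\sum K_{ijk}^2s_k/s_j\le2\tau^2$. In the second, $\Delta_N$ is supported on $I_a\times I_a$. The variable $\sum_{i\in I_a}H_{ii}$ is at most $\#I_a$ and has mean at most $\sigma_a\#I_a$. Since $\sigma_a^{-1/p}\le C$, Hölder's inequality yields
$$\tau^4\le\langle S,\Lambda\rangle\big(2\tau^2+C\theta_a^2\sigma_a^{-1}[\Delta_N]_p\big).\tag{3.7}$$

By (3.5), $\|\sum K_kK_k^T\|\le L\sigma_a^2$, and the diagonal block of $\Gamma_K$ on $I_b$ has norm at most $L\sigma_b^2$. Also, for $|x|=1$, the columns of $K(x)$ with indices in $I_b$ have sum of squares at most $L\sigma_b^2$. This is because they involve only coordinates $x_k$ with $s_k\le\sigma_b$.

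Now $\Lambda^{-1}\preceq S^{-1}$, and the norm of a positive matrix is at most the sum of the norms of its diagonal blocks. So Lemma 3.1 applies to $N$ with
$$g=\sum_{b\ge b_0}\frac2{\sigma_b}L\sigma_b^2=4L\sigma_{b_0},\qquad u^2=L\sigma_a^2\,\|\Lambda^{-1}\Gamma_K\Lambda^{-1}\|.\tag{3.8}$$

*Step 3: close blocks.* Put $m=\lceil2\log_2L\rceil$. For $a\le b\le a+m$ take $J=\{b\}$ and $\Lambda=\sigma_bI$. Then $\langle S,\Lambda\rangle\le\theta_b^2$ and $u\le L\sigma_a$. By (3.7) and (3.8),
$$\tau_{ab}^2\le C\theta_b^2+C\sqrt L\,\theta_a\theta_b\big(p^{1/4}+p^{1/2}2^{-(b-a)/4}\big).$$
Since $m\le CL^{1/4}$ and $p\le L$, these terms sum to at most $C\Theta^2L^{3/4}p^{1/4}$.

*Step 4: distant blocks.* Take $J=\{b:b>a+m\}$ and $\Lambda=(\Gamma_K+S^2)^{1/2}$. Then $u\le\sqrt L\sigma_a$ and $g\le4\sigma_a/L$, so $[\Delta_N]_p\le C\sqrt{pL}\,\sigma_a$.

If $\tau\ge\Theta$, then $\langle S,\Lambda\rangle\le\|S\|_2\|\Lambda\|_2\le C\Theta\tau$. In that case (3.7) gives $\tau^3\le C\Theta(\tau^2+\sqrt{pL}\,\theta_a^2)$. So in all cases
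$$\sum_{b>a+m}\tau_{ab}^2=\tau^2\le C\Theta^2+C\sqrt{pL}\,\theta_a^2 .$$
The sum over $a$ is at most $C\Theta^2(p+\sqrt{pL})$.

Now (3.6) gives $L\le CL^{3/4}p^{1/4}$, that is, $L\le Cp$. The lemma is proved.

Put $h(\rho)=E\langle\nabla^2f(\xi),\nabla^2f(\rho\xi+\sqrt{1-\rho^2}\,\xi')\rangle$, so that $h(0)=\|EH\|_2^2$.

**Lemma 3.3** *There is an absolute constant $c_0\in(0,1/2)$ such that $h(0)\le1+2h(-\rho)$ for all $f\in\mathcal F$ and $0\le\rho\le c_0/\ell$.*

**Proof.** The Hermite expansion gives $h(\rho)=\sum h_j\rho^j$, with $h_j\ge0$ and $h_1=\|T\|_2^2$. For $z\in\mathbb R^n$ the function
$$f_z(y)=f(\sqrt\rho\,z+\sqrt{1-\rho}\,y)/(1-\rho)$$
belongs to $\mathcal F$. Its function $h^z$ satisfies $Eh^{\xi}(r)=h(\rho+(1-\rho)r)$. Differentiate at $r=0$ and apply Lemma 3.2 to $f_z$:
$$(1-\rho)h'(\rho)\le C\ell\,(1+h(\rho)).$$
Thus $1+h(\rho)\le\frac32(1+h(0))$ for $\rho\le c_0/\ell$. Finally, $h(-\rho)\ge2h(0)-h(\rho)\ge(h(0)-1)/2$. The lemma is proved.

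### 3.3 Positive random matrices

**Lemma 3.4** *Let $W,W'$ be independent copies of a subgaussian $n\times n$ matrix with $0\preceq W\preceq I$. Then*
$$E\exp(c_1\langle W,W'\rangle/\ell^2)\le2$$
*for an absolute constant $c_1\in(0,1)$.*

**Proof.** Put $b_k=E\langle W,W'\rangle^k=\|EW^{\otimes k}\|_2^2$. It suffices to prove
$$b_{k+1}\le C(k+1)\ell^2(b_k+1),\qquad k\ge0,\tag{3.9}$$
because then $b_k\le(C\ell^2)^kk!$.

Let $X=W^{\otimes k}$ and $J=\lceil k\log_2n\rceil$. For $0\le j<J$ let $\Pi_j$ be the spectral projection of $EX$ for the interval $(2^{-j-1},2^{-j}]$. Let $\Pi_J$ correspond to $[0,2^{-J}]$. Put $d_j=\operatorname{rank}\Pi_j$ and $\omega_j=4^{-j}d_j$. Then $\sum\omega_j\le4b_k+1$.

The matrices $P_{ij}=E(W\otimes\Pi_iX\Pi_j)$ are the blocks of the positive matrix $EW^{\otimes(k+1)}$.

*Diagonal blocks.* This step is a level-one inequality for matrix functions, in the spirit of [4]. Let $X_j=\Pi_jX\Pi_j$, acting on the range of $\Pi_j$. Let $W_q$ be the coordinates of $W$ in an orthonormal basis of symmetric matrices. Put $M_q=EW_qX_j$ and $\tau^2=\sum\|M_q\|_2^2=\|P_{jj}\|_2^2$. If $\tau>0$, define
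$$\Lambda=I+d_j\tau^{-2}\sum_qM_q^2,\qquad N_q=\Lambda^{-1/2}M_q\Lambda^{-1/2}.$$
Then $\operatorname{tr}\Lambda=2d_j$ and $\sum N_q^2\preceq(\tau^2/d_j)I$. The variable $\langle X_j,\Lambda\rangle$ lies in $[0,2d_j]$ and has mean at most $2^{1-j}d_j$. Hölder's inequality with $p=4(k+1)\ell$, together with F3, gives
$$\tau^2=E\Big\langle X_j,\sum_q W_qM_q\Big\rangle\le E\,\langle X_j,\Lambda\rangle\Big\|\sum_q W_qN_q\Big\|\le C2^{-j}\sqrt{pd_j}\;\tau .$$
Hence $\|P_{jj}\|_2^2\le C(k+1)\ell\,\omega_j$.

*Other blocks.* For $i<j$, positivity gives two bounds:
$$\|P_{ij}\|_2^2\le\|P_{ii}\|_2\|P_{jj}\|_2,\qquad \|P_{ij}\|_2^2\le\operatorname{tr}P_{ii}\,\|P_{jj}\|\le n2^{i-j}\omega_i .$$
Use the first for $j-i\le\log_2n$ and the second otherwise. Summation gives (3.9). The lemma is proved.

### 3.4 Priors in a finite-dimensional space

The representation (3.10) below combines F3–F5 as in [11].

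**Lemma 3.5** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $v$ be symmetric, finitely supported and subgaussian, and put $w=\kappa v$. Then there are functions $f_w\in\mathcal F$ with $E_\xi\nabla f_w(\xi)=0$ such that, for $\xi$ independent of $w$,*
$$G=w+\xi-\nabla f_w(\xi)\tag{3.10}$$
*is standard Gaussian. The matrices $W=E_\xi\nabla^2f_w(\xi)$ and $\Sigma=I-\operatorname{Cov}(G|w)$ satisfy*
$$0\preceq W\preceq\Sigma\preceq I,\qquad \Sigma=ww^T+E(I-GG^T|w).\tag{3.11}$$

**Proof.** By F3 we can choose $\kappa$ so that F4 applies. By F5, the conditional law of $G-w$ is that of $\nabla\Phi_w(\xi)$ for some $\Phi_w\in\mathcal F$. Put $f_w(y)=|y|^2/2-\Phi_w(y)$.

Fix $w$ and let $\zeta=\nabla f_w(\xi)$. Integration by parts gives $E\xi\zeta^T=W$. The Gaussian Poincaré inequality gives $E\zeta\zeta^T\preceq E(\nabla^2f_w(\xi))^2\preceq W$. Thus $\operatorname{Cov}(\xi-\zeta)\preceq I-W$. The identity in (3.11) follows from $E(G|w)=w$. The lemma is proved.

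We shall use the elementary chi-square bounds
$$\begin{aligned}Ee^{\langle Q,I-GG^T\rangle}&\le e^{\|Q\|_2^2}&&\text{for }Q\succeq0,\\ Ee^{\langle Q,GG^T-I\rangle/4}&\le e^{\|Q\|_2^2}&&\text{for }0\preceq Q\preceq I.\end{aligned}\tag{3.12}$$

For the rest of this subsection, let $v\in\mathbb R^n$ be finitely supported and satisfy (2.3). Multiplying by a random sign, we may assume that $v$ is symmetric. Taking $Q$ of rank one in (2.3) shows that $v$ is subgaussian, so Lemma 3.5 applies. For $0\le s\le1/2$ put
$$A_s(w,y)=E_\xi\nabla^2f_w(y+\sqrt{1-s}\,\xi).$$

**Lemma 3.6** *Let $s=c_0/(2\ell)$ and $a^2=c_1/(2\ell^2)$. Let $w,w',\xi$ be independent, with $w'$ a copy of $w$. Then*
$$E\exp\big(a^2\langle A_s(w,\sqrt s\,\xi),A_s(w',\sqrt s\,\xi)\rangle\big)\le4.$$

**Proof.** *Step 1: the Hessians are subgaussian.* For $0\preceq Q\preceq I/2$, combine (3.11), (2.3) and (3.12) by the inequalities of Cauchy–Schwarz and Jensen. This gives
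$$Ee^{\langle Q,W\rangle}\le\exp(1/2+4\|Q\|_2^2).$$
The same bound holds for every symmetric $Q$. Indeed, $0\preceq W\preceq I$, so negative eigenvalues of $Q$ contribute at most 0 to $\langle Q,W\rangle$. An eigenvalue $q>1/2$ contributes at most $q\le2q^2$.

By (3.4), the map $y\mapsto A_{2s}(w,y)$ is $\sqrt2$-Lipschitz for the norm $\|\cdot\|_2$. Also $E_\xi A_{2s}(w,\sqrt{2s}\,\xi)=W$. Gaussian concentration adds at most $\|Q\|_2^2/2$ to the exponent. So $A_{2s}(w,\sqrt{2s}\,\xi)$ is subgaussian.

*Step 2: removal of the common noise.* Put $X=\sqrt s\,\xi$ and $Y=\sqrt s\,\xi'$, and define
$$F=\langle A_s(w,X),A_s(w',X)\rangle,\qquad \tilde F=\langle A_{2s}(w,X+Y),A_{2s}(w',X-Y)\rangle .$$
Let $\mu$ be the product law of $(w,w',X,Y)$. Under $\mu$ the two matrices in $\tilde F$ are independent. Lemma 3.4 gives $E_\mu e^{2a^2\tilde F}\le2$.

Let $d\nu\propto e^{a^2F}d\mu$. Under $\nu$ the vector $Y$ is still independent of $(w,w',X)$. Put $L_u(y)=e^{\langle u,y\rangle-|u|^2/2}$. In any Euclidean space,
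$$e^{\langle u,u'\rangle}=EL_u(\xi)L_{u'}(\xi).\tag{3.13}$$
Apply this in the space of matrices. It shows that, under $\nu$ and given $X$, the law of $(w,w')$ is a mixture of products $\pi'\otimes\pi'$.

For each $X$ and $\pi'$, apply Lemma 3.3 with $\rho=s/(1-s)$ to the function
$$y\mapsto(1-s)^{-1}\int f_w(X+\sqrt{1-s}\,y)\,\pi'(dw).$$
Here $h(0)$ and $h(-\rho)$ are the conditional means of $F$ and $\tilde F$. Averaging gives $E_\nu F\le1+2E_\nu\tilde F$. Using F1 twice,
$$\log E_\mu e^{a^2F}=a^2E_\nu F-D(\nu\|\mu)\le a^2+2a^2E_\nu\tilde F-D(\nu\|\mu)\le a^2+\log2 .$$
Since $a^2\le1/2$, the lemma is proved.

**Proposition 3.1** *If $v\in\mathbb R^n$ is finitely supported and satisfies (2.3), then $E\exp(c|\langle v,v'\rangle|/\ell)\le2$.*

**Proof.** Put $Z(t)=Ee^{t\langle w,w'\rangle}$. This function is finite and nondecreasing for $t\ge0$. Fix $\theta\in\mathbb R^n$. By (3.10), a shift of $\xi$ by $\theta$, and Jensen's inequality,
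$$1=EL_\theta(G)=E\exp\langle\theta,w-\nabla f_w(\xi+\theta)\rangle\ge E\exp\big(\langle\theta,w\rangle-\varphi_w(\theta)\big),$$
where
$$\varphi_w(\theta)=\langle\theta,E_\xi\nabla f_w(\xi+\theta)\rangle=\int_0^1\langle A_0(w,r\theta)\theta,\theta\rangle\,dr .$$
By the Cauchy–Schwarz inequality, $(Ee^{\langle\theta,w\rangle/2})^2\le Ee^{\varphi_w(\theta)}$.

Take $\theta=2tw'$ and average over $w'$. Let $s$ and $a>0$ be as in Lemma 3.6, and put $A=A_s(w,\sqrt s\,\xi)$. We have $A_0(w,y)=E_\xi A_s(w,y+\sqrt s\,\xi)$. Jensen's inequality and another shift of $\xi$ give
$$Z(t)^2\le\sup_{0\le\delta\le2t/\sqrt s}E\,L_{\delta w'}(\xi)\exp\big(4t^2\langle Aw',w'\rangle\big).\tag{3.14}$$

Put $z=A^{1/2}\xi''$ and $b=8t^2/a$. By (3.13),
$$\exp\big(4t^2\langle Aw',w'\rangle\big)=E_{\xi',\xi''}L_{\sqrt az}(\xi')L_{\sqrt bw'}(\xi').$$
So the expectation in (3.14) equals
$$E_{\xi,\xi'}\Big[E_{w,\xi''}L_{\sqrt az}(\xi')\cdot E_{w'}L_{\delta w'}(\xi)L_{\sqrt bw'}(\xi')\Big].$$

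By (3.13), the second factor has mean square $Z(b+\delta^2)$. With $A'=A_s(w',\sqrt s\,\xi)$, the first has mean square
$$E\det\big(I-a^2A^{1/2}A'A^{1/2}\big)^{-1/2}\le Ee^{a^2\langle A,A'\rangle}\le4 .$$
Here we used $a^2\le1/2$ and Lemma 3.6. The Cauchy–Schwarz inequality gives
$$Z(t)^2\le2\,Z\big((8/a+4/s)t^2\big)^{1/2}.$$
For $t=(8/a+4/s)^{-1}=c/\ell$ this reads $Z(t)^{3/2}\le2$. By symmetry, $Ee^{t|\langle w,w'\rangle|}\le4$. Halving $t$ and using Jensen's inequality proves the proposition.

### 3.5 Priors in $l_2$: proof of Theorem 2

We reduce the dimension by a random map of Johnson–Lindenstrauss type. Let $\pi$ be the law of $v$ and $n=\lceil CR^8\rceil$. Let $M$ be a matrix with independent $N(0,1/n)$ entries, acting from the span of the support of $\pi$ into $\mathbb R^n$.

Put $\tilde v=Mv$ if $|Mv|^2\le R^2+1$, and $\tilde v=0$ otherwise. The error $\eta=\langle\tilde v,\tilde v'\rangle-\langle v,v'\rangle$ satisfies $|\eta|\le3R^2$. By Bernstein's inequality, $P(|\eta|>1)\le Ce^{-cn/R^4}$. So, if the constant in $n$ is large, we can fix $M$ with
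$$E_{\pi\otimes\pi}\,e^{\eta^2}\le3.\tag{3.15}$$

The function $\chi(x)=\max_{0\le q\le1}(qx-q^2)$ is convex and is at most $x^2/4$. By F1, (2.3) is equivalent to
$$\sum_i\chi(\lambda_i)\le1+D(\nu\|\pi)\quad\text{for all }\nu\ll\pi,$$
where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $E_\nu vv^T$. Apart from zeros, these are the eigenvalues of the kernel $\langle v,v'\rangle$ on $L_2(\nu)$.

Let $\tilde\lambda_i$ be the corresponding eigenvalues for $\tilde v$. The Hoffman–Wielandt inequality, F1 and (3.15) give
$$\sum_i(\tilde\lambda_i-\lambda_i)^2\le E_{\nu\otimes\nu}\,\eta^2\le2D(\nu\|\pi)+\log3 .$$
Therefore
$$\sum_i\chi(\tilde\lambda_i/2)\le\tfrac12\sum_i\chi(\lambda_i)+\tfrac18\sum_i(\tilde\lambda_i-\lambda_i)^2\le1+D(\nu\|\pi).$$

Thus $\tilde v/\sqrt2$ satisfies (2.3), and Proposition 3.1 applies to it with $\ell\le C\log R$. Combining the result with (3.15), by the Cauchy–Schwarz inequality, gives $E\exp(c|\langle v,v'\rangle|/\log R)\le C$. Decreasing $c$ and using Jensen's inequality proves Theorem 2.

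## 4 Upper bounds

### 4.1 Method of construction

Duality turns the absence of a prior into a mixture of tests, as for fractional expectation thresholds [8].

**Lemma 4.1** *Let $X$ be a finite subset, and $K$ any subset, of a Euclidean space. Assume that no prior on $X$ satisfies $Ee^{\langle\theta,x\rangle}\le e^{1+|\theta|^2}$ for all $\theta\in K$. Then there are vectors $p_x$, $x\in X$, with $\langle p_x,x\rangle\ge1$ and*
$$E\max_x\langle p_x,Z\rangle_+\le2$$
*for every random $Z$ such that $Ee^{\langle\theta,Z\rangle}\le e^{|\theta|^2}$, $\theta\in K$.*

**Proof.** By compactness of the set of priors and the minimax theorem, there is a finitely supported probability measure $\mu$ on $K$ with
$$\int e^{\langle\theta,x\rangle-|\theta|^2}d\mu\ge e\quad\text{for all }x\in X.$$
By F1 there are probability measures $\nu_x$ such that
$$\int\langle\theta,x\rangle\,d\nu_x\ge t_x:=1+D(\nu_x\|\mu)+\int|\theta|^2d\nu_x .$$
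Put $p_x=t_x^{-1}\int\theta\,d\nu_x$ and $Y=\int e^{\langle\theta,Z\rangle-|\theta|^2}d\mu$. Again by F1, $t_x\langle p_x,Z\rangle\le t_x-1+\log Y$. Thus $\langle p_x,Z\rangle\le1+Y$, and $EY\le1$. The lemma is proved.

To pass from mixtures to unions, we use Talagrand's convex hull form of the majorizing measure theorem [20, 21]. Put $t_j=2\log(j+1)$, $j\ge1$. Then $t_j\ge1$ and $\sum e^{-t_j}<1$.

**F6.** Let $P$ be a finite subset of a Euclidean space with $E\max_{p\in P}\langle p,\xi\rangle_+\le2$. Then there are vectors $b_j$ with $|b_j|^2\le t_j$ such that
$$\max_{p\in P}\langle p,y\rangle\le C\sup_j|\langle b_j,y\rangle|/t_j\quad\text{for all }y.$$

### 4.2 The construction of collections of tests

**Lemma 4.2** *Let $V\subset\mathbb R^n$ be a finite set which carries no prior satisfying (2.3). Then $C_1V$ is covered, where $C_1$ is an absolute constant.*

**Proof.** *First collection.* Apply Lemma 4.1 to the matrices $vv^T$, $v\in V$, with $K=\{0\preceq Q\preceq I\}$. We obtain matrices $P_v$, depending only on $vv^T$, with $\langle P_vv,v\rangle\ge1$. By (3.12),
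$$E\max_v\langle P_v,\xi\xi^T-I\rangle\le8.\tag{4.1}$$
Taking $Z$ Gaussian in Lemma 4.1 shows that F6 applies to $\{P_v\}$. It gives symmetric matrices $B_j$ with $\|B_j\|_2^2\le t_j$.

Form $Q_j$ by replacing each eigenvalue $q$ of $B_j$ by $\min(|q|,1)$. For $0\preceq\Sigma\preceq I$ one has $|\langle B_j,\Sigma\rangle|\le\langle Q_j,\Sigma\rangle+t_j$. Hence
$$\max_v\langle P_v,\Sigma\rangle\le C\Big(1+\sup_j\langle Q_j,\Sigma\rangle/t_j\Big).\tag{4.2}$$
For a constant $\lambda$, let $V'$ be the set of those $u\in\lambda V$ for which $\langle Q_ju,u\rangle<t_j$ for all $j$.

*The remaining points.* We claim that, for large $\lambda$, no prior on $V'$ satisfies $Ee^{\langle\theta,u\rangle}\le e^{1+|\theta|^2}$ for all $\theta$.

Suppose that $u=\lambda v$ has such a distribution. Multiply $u$ by a random sign and apply Lemma 3.5. By (3.11) and (4.1),
$$\kappa^2\lambda^2\le E\langle P_vw,w\rangle\le E\langle P_v,\Sigma\rangle+8.\tag{4.3}$$
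Put $Y=\sum_j\exp(\langle Q_j,I-GG^T\rangle-2t_j)$. Then $EY\le1$ by (3.12), and $\langle Q_j,I-GG^T\rangle\le2t_j+Y$. Since $\langle Q_jw,w\rangle<t_j$, (3.11) gives
$$E\sup_j\langle Q_j,\Sigma\rangle/t_j\le4.$$
By (4.2) and (4.3), $\lambda\le C$. Any larger $\lambda$ proves the claim.

*Second collection.* Apply Lemma 4.1 to $V'$ with $K=\mathbb R^n$, and then apply F6. We obtain vectors $b_j$, $|b_j|^2\le t_j$, such that every $u\in V'$ has $|\langle b_j,u\rangle|\ge ct_j$ for some $j$. The projection $Q'_j$ onto $b_j$ then satisfies $\langle Q'_ju,u\rangle\ge c^2t_j$.

Thus $\lambda V\setminus V'$ and a constant multiple of $V'$ are covered. Finitely many forms suffice, because $V$ is finite. Joining the two collections proves the lemma.

**Proof of Theorem 1, n. 2.** Let $V$ lie in the ball of radius $R$, and let $\psi$ be a test with total error less than $0.55$. Put $\psi_n=E_0(\psi|x_1,\dots,x_n)$. Uniformly on $V$,
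$$|E_v(\psi-\psi_n)|\le e^{R^2/2}\big(E_0(\psi-\psi_n)^2\big)^{1/2}\to0 .$$
So for large $n$ the projection $\bar V$ of $V$ on the first $n$ coordinates has $\gamma(\bar V)\le0.6$.

With $c$ from Theorem 2, choose $\lambda=C\sqrt{\log R}\ge1$ so that $c\lambda^2\ge2\log(\lambda R)$. Let $V_0\subset\bar V$ be a finite $1/(2C_1\lambda)$-net of $\bar V$.

Suppose that a prior on $\lambda V_0$ satisfies (2.3). By Theorem 2 and Jensen's inequality, the corresponding prior on $V_0$ has $Ee^{\langle v,v'\rangle}\le\sqrt2$. Then (1.1) gives $\gamma(\bar V)>0.67$, a contradiction. By Lemma 4.2, $C_1\lambda V_0$ is covered.

The functions $|Q_j^{1/2}v|$ are 1-Lipschitz, and the thresholds in (2.2) are at least 1. Hence $2C_1\lambda\bar V$ is covered. The forms involve only the first $n$ coordinates, so $2C_1\lambda V$ is covered too.

Finally, let $V$ lie in a subspace of dimension at most $R$, with projection $\Pi$. The points with $|v|>R$ are covered by the single pair $(\Pi/\sqrt R,1)$. The other points were treated above. This proves n. 2.

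### 4.3 First and second kind errors

Let the noise belong to $\mathcal P$, and let $(Q_j,t_j)$ be an admissible collection which covers $V$. The Hanson–Wright inequality [18] and (2.1) give
$$P\big(|\langle Q_j\xi,\xi\rangle-\operatorname{tr}Q_j|>y\big)\le2\exp\big(-c\min(y^2/t_j,\,y)\big).$$
For large $C_0$ this yields $\alpha(\psi_j)\le\alpha e^{-t_j}$, so the levels sum to at most $\alpha$. It also gives $\operatorname{Var}\langle Q_j\xi,\xi\rangle\le Ct_j$.

For $v\in\lambda V$ choose $j$ with $m=\langle Q_jv,v\rangle\ge\lambda^2t_j$. The statistic $\langle Q_jx,x\rangle-\operatorname{tr}Q_j$ has mean $m$ and variance at most $Ct_j+8|Q_jv|^2\le Cm$. If $\lambda^2\ge C\log(2/\alpha)$, the threshold of $\psi_j$ is at most $m/2$. Chebyshev's inequality gives
$$\beta(\psi_j,\{v\})\le C/m\le C/\lambda^2.$$
Theorem 1 is proved.

## 5 Sharpness of the power of the logarithm

We prove Theorem 3 with the classical sparse alternatives; compare [2, 14]. Put
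$$z^2=6\log\log n,\qquad h=\frac1{\sqrt n\log n},\qquad k=\frac{nh}2 .$$
Let $V_n$ consist of the vectors in $\{0,\pm z\}^n$ with at least $k$ nonzero coordinates.

*Gaussian noise.* Let $N=\#\{i:|x_i|\ge z\}$ and $q=P(|\xi_1|\ge z)\le(\log n)^{-3}$. Under $H_0$, $N$ has mean $nq$ and variance at most $nq$.

If $v\in V_n$ has $m$ nonzero coordinates and $n$ is large, the mean is at least $nq+m/3$ and the variance is at most $nq+m$. Reject when $N>nq+k/6$. Since $nq/k^2\to0$ and $k\to\infty$, Chebyshev's inequality gives $\gamma(V_n)\to0$.

*Unknown noise.* Let $a=\lambda z$ satisfy $a^2\le(\log n)/4$. Let the $v_i$ be independent, equal to $\pm a$ with probability $h/2$ each and to 0 otherwise. Then $P(v\in\lambda V_n)\to1$. Put $\delta=ha^2\le1/(4\sqrt n)$. With $\xi$ Gaussian, consider
$$\tilde\xi=v+\sqrt{1-\delta}\,\xi .$$
Its coordinates are independent, centered and of unit variance. For large $n$,
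$$Ee^{\tilde\xi_i^2/9}\le(1+hn^{1/18})(1-4/9)^{-1/2}\le2 .$$
So $\tilde\xi$ is a possible observation under $H_0$ with noise in $\mathcal P$.

By Pinsker's inequality, the total variation distance between $\sqrt{1-\delta}\,\xi$ and $\xi$ is at most $\sqrt n\,\delta/2\le1/8$. The same bound then holds for $\tilde\xi$ and $v+\xi$. Hence $\gamma^*(\lambda V_n)\ge7/8-o(1)$, uniformly over these $\lambda$.

If $\lambda V_n$ were covered, Theorem 1, n. 1 would give $\gamma^*(C\lambda V_n)\le1/2$. This is impossible for $\lambda\le c\sqrt{\log n/\log\log n}$ with small $c$. Theorem 3 is proved.
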